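# When Can Activity Levels Mask the Sources? Exact Conditions for Estimating Functions in Variance-Dependent Blind Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider blind separation of sources which are independent normalized signals multiplied by arbitrarily dependent activity levels. Kawanabe and Müller (2005) showed that the estimating functions of ICA remain unbiased in this model. An estimating function must also have a non-singular Jacobian, and this property need not survive. We ask for which normalized signals it can be guaranteed whatever the activity levels are, and give a necessary and sufficient condition. Each pair of signals must contain a non-Gaussian member, and must either contain an asymmetric member or satisfy $\kappa_i(p)+\kappa_j(p)\ge0$ for some $p>0$, where $\kappa(p)$ is a logarithmic kurtosis of order $p$. When the condition holds, power nonlinearities suffice. When it fails, any finite system of estimating functions is made singular by activity levels with finitely many values. For symmetric unimodal signals we also determine exactly when a single distribution of the activity levels makes all estimating functions of one observation, up to a given growth order, singular at once. This can happen even if no activity levels can make the sources elliptical.

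**Keywords:** blind source separation, variance dependencies, independent component analysis, estimating functions, Mellin transform

## 1. Introduction

In blind source separation (BSS) one observes mixtures

$$x(t)=As(t)$$

of $n\ge2$ hidden signals and estimates the demixing matrix $B=A^{-1}$. Independent component analysis (ICA) does so under the assumption that the sources are independent. Amari and Cardoso (1997) explained its algorithms by estimating functions. These functions have mean zero at the true $B$ for all source densities, and their expected Jacobian $Q$ is required to be non-singular. The first property makes the true matrix a solution. The second isolates that solution and leads to the usual asymptotic distribution.

Hyvärinen and Hurri (2004) studied sources which are dependent through their variances. Each source is the product $s_i=v_iz_i$ of an activity level and a normalized signal, and only the normalized signals are independent. Kawanabe and Müller (2005) proved that the first property carries over to this model, and suggested that separation rests on the normalized signals alone. They pointed out, however, that $Q$ is now an average over the activity levels and can be singular even when every term is non-singular. They regarded this case as rare.

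Later research has concentrated on identifiability from moment tensors. Mesters and Zwiernik (2024) identified the mixing matrix from one tensor under explicit genericity conditions. Ribot et al. (2025) extended this to pairwise mean independent sources and described the exceptional tensors of low order, leaving the use of several orders open. Mesters et al. (2026) gave mean independent sources for which JADE and FastICA select a wrong rotation. The first two works already show that non-zero odd moments are a safeguard against dependent variances. For symmetric signals, the conditions in these papers concern one order or one algorithm, and they involve the unknown activity levels.

In this paper we fix the normalized signals and let the activity levels be as unfavourable as possible. *For which normalized signals is there an estimating function that no activity levels can make singular?* We allow general nonlinearities and any finite number of equations, and obtain an exact answer (Theorem 5). If any system works, then one built from power nonlinearities works. We also exchange the two quantifiers and ask when one choice of activity levels defeats all systems together (Theorem 6). For symmetric unimodal signals the answer is given by the same moment inequality, continued to negative orders. The main work is the construction of the masking activity levels. To our knowledge, neither question has been studied before.

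Sections 2 and 3 introduce the model and the estimating functions. Section 4 analyzes the effect of the activity levels on the Jacobian. The two characterizations and a consequence for natural gradient learning are in Section 5, and Section 6 gives examples. The construction is carried out in Appendix A.

## 2. Variance-Dependent BSS Model

The sources are $s_i(t)=v_i(t)z_i(t)$. The vectors $z(t)$ are i.i.d. in time, and their components are independent with zero mean and unit variance. The activity levels $v_i(t)$ are positive and independent of the process $z$, and are otherwise arbitrary. We assume throughout that

**(A1)** $z_i$ has a density $\rho_i$ of bounded variation, and $\int|y|^k\,|\mathrm d\rho_i(y)|<\infty$ for all $k\geq 0$;

**(A2)** $z_i$ is symmetric or has a non-zero odd moment.

Assumption (A1) admits jumps and implies that all moments are finite. Assumption (A2) holds whenever the distribution is determined by its moments.

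The *activity law* $\nu$ is the time average of the distributions of $v(1),\ldots,v(T)$. It is a probability distribution on $(0,\infty)^n$. The expectation of a time average $\frac1T\sum_tF(Bx(t))$ depends on the activity process only through $\nu$. We therefore drop the time index and let $v$ have distribution $\nu$. No stationarity is needed for this.

For $p>0$ we define

$$\hat\sigma_i(p)=p\,\mathrm E|z_i|^{p-1},\qquad \hat\tau_i(p)=\mathrm E|z_i|^{p+1},\qquad \kappa_i(p)=\frac1{p-1}\log\frac{\hat\tau_i(p)}{\hat\sigma_i(p)}. \tag{1}$$

Since $\hat\sigma_i(1)=\hat\tau_i(1)=1$, the function $\kappa_i$ extends continuously to $p=1$, with

$$\kappa_i(1)=\mathrm E[z_i^2\log|z_i|]-\mathrm E\log|z_i|-1.$$

The quantity $p\hat\tau_i/\hat\sigma_i$ is Gray's norm, which appears in the stability analyses of Amari et al. (1997) and Kawanabe and Müller (2005). For instance, $\kappa_i(3)=\frac12\log(\mathrm E[z_i^4]/3)$. Thus $\kappa_i(p)>0$ means that $z_i$ is super-Gaussian at order $p$.

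For a measure $\mu$ on $(0,\infty)$, let $\hat\mu(p)=\int y^p\mu(\mathrm dy)$ denote its Mellin transform. If $z_i$ is symmetric, integration by parts shows that $\hat\sigma_i$ and $\hat\tau_i$ are the transforms of

$$\sigma_i(\mathrm dy)=-2\,\mathrm d\rho_i(y),\qquad \tau_i(\mathrm dy)=2y\rho_i(y)\,\mathrm dy,\qquad y>0. \tag{2}$$

The equation $\sigma_i=\tau_i$ is Stein's equation $\rho_i'=-y\rho_i$. Hence a symmetric $z_i$ is Gaussian if and only if $\hat\sigma_i=\hat\tau_i$ on an interval of positive orders.

If $\rho_i$ is symmetric and unimodal, then $\sigma_i$ is a positive measure. In this case (2) defines $\hat\sigma_i(p)\in(0,\infty]$, $\hat\tau_i(p)\in(0,\infty)$ and $\kappa_i(p)\in(-\infty,\infty]$ also for $-1\le p\le0$.

## 3. Estimating Functions and Their Jacobians

We call a function $f:\mathbb R^n\to\mathbb R$ *unbiased* if $\mathrm E f(s)=0$ whenever the components of $s$ are independent, have zero mean and have finite moments of all orders. A *system* is a finite vector $F=(f_1,\ldots,f_m)^\top$ of unbiased functions such that

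$$\|F(y)-F(y')\|\le C\|y-y'\|^a(1+\|y\|+\|y'\|)^c \tag{3}$$

for some $a\in(0,1)$ and constants $C,c$. It has *order* $b$ if $\|F(y)\|\le C'\prod_k(1+|y_k|)^b$ for some $C'$. Every system has some order $b>1$.

A system gives the estimating equations $\sum_tF(Bx(t))=0$, which are unbiased in the variance-dependent model by conditioning on $v$. The off-diagonal equations of the quasi maximum likelihood method and of FastICA, with the usual nonlinearities, are examples. We allow more equations than parameters.

Rescaling the sources preserves unbiasedness, so only the off-diagonal perturbations of $B$ contribute to the Jacobian. With $e_i$ denoting the $i$-th unit vector, put

$$q_{ij}(v)=\frac{\mathrm d}{\mathrm d\epsilon}\,\mathrm E\left[F(s+\epsilon s_je_i)\mid v\right]\Big|_{\epsilon=0},\qquad i\ne j.$$

The derivative exists because, by (A1), it can be moved onto $\rho_i$. Let $Q$ be the $m\times n(n-1)$ matrix with columns $\mathrm E[q_{ij}(v)]$. We say that $Q$ exists if these expectations converge absolutely, which is always so when $\nu$ has finite support.

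The system is *regular* at $\nu$ if $Q$ exists and has rank $n(n-1)$. It is *singular* at $\nu$ if $Q$ exists and has smaller rank. Regularity is the off-diagonal part of condition (15) of Kawanabe and Müller (2005). Some algorithms, such as JADE, asymptotically combine the components of a system with weights that depend on the nuisance parameters. This multiplies $Q$ from the left and cannot remove a singularity.

For a function $g(y_i)y_j$ we obtain

$$q_{ij}(v)=-\frac{v_j^2}{v_i}\int g(v_iy)\,\mathrm d\rho_i(y),\qquad q_{ji}(v)=\mathrm E[g(s_i)s_i\mid v], \tag{4}$$

and all other entries vanish. If $g$ is locally absolutely continuous, as in all our explicit examples, the first entry is $v_j^2\,\mathrm E[g'(s_i)\mid v]$. If $z_i$ is symmetric, only the odd part of $g$ contributes to (4). For odd $g$, the difference $q_{ij}-q_{ji}$ is then

$$S_{ij}g(v)=\frac{v_j^2}{v_i}\int g(v_iy)\,\sigma_i(\mathrm dy)-v_i\int g(v_iy)\,\tau_i(\mathrm dy). \tag{5}$$

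Functions of the form $g(y_i)y_j$ are central in Amari and Cardoso (1997). The next lemma reduces a general system to them.

**Lemma 1** *Let $z_1,z_2$ be symmetric and let $v_3=\cdots=v_n=1$. For each component $f$ of a system with exponent $a$ in (3) and order $b>1$, there are continuous odd functions $g,h$ such that*

$$q_{12}-q_{21}=S_{12}g-S_{21}h,$$

*and both satisfy a bound of the form*

$$|g(y)|\le C\max(y^a,y^b),\qquad y>0. \tag{6}$$

**Proof** Put $\bar f(y_1,y_2)=\mathrm Ef(y_1,y_2,z_3,\ldots,z_n)$. This function has the same $q_{12}$ and $q_{21}$ as $f$. It integrates to zero against any product of two finitely supported positive measures with zero first moments.

A finitely supported signed measure with zero first moment is a difference of two such positive measures. Indeed, its positive and negative parts have a common first moment $c$, and we may add $\delta_{-c}$ to both. Therefore $\bar f$ integrates to zero against $(\delta_{y_1}-y_1\delta_1)\otimes(\delta_{y_2}-y_2\delta_1)$, that is,

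$$\bar f(y_1,y_2)=\bar f(y_1,1)\,y_2+y_1\{\bar f(1,y_2)-y_2\bar f(1,1)\}.$$

Let $g$ and $h$ be the odd parts of $\bar f(\cdot,1)$ and of the function in braces. The identity follows from (4) and (5). The bound follows from (3) for $y\le1$ and from the order of the system for $y\ge1$. □

## 4. General Effects of the Activity Levels

We now consider one pair of sources, numbered 1 and 2. We first show that, for power nonlinearities, the activity levels can push the pair only in the super-Gaussian direction. We then show that, if the pair is sub-Gaussian over a whole range of orders, they can cancel the effect of all nonlinearities in that range simultaneously.

### 4.1 Power Nonlinearities

For $p\ge-1$, define

$$D(p)=\frac1{p-1}\log\frac{\mathrm E[v_1^{p+1}]\;\mathrm E[v_2^{p+1}]}{\mathrm E[v_1^{p-1}v_2^2]\;\mathrm E[v_1^2v_2^{p-1}]}\quad(p\neq1),\qquad D(1)=\mathrm E\left[\left(\frac{v_1^2}{\mathrm Ev_1^2}-\frac{v_2^2}{\mathrm Ev_2^2}\right)\log\frac{v_1}{v_2}\right],$$

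whenever the expectations are finite. If the four moments are finite near $p=1$, then $D$ is continuous there.

**Lemma 2** *We have $D(p)\ge0$, with equality if and only if $v_2/v_1$ is almost surely constant.*

**Proof** For $p\ne1$, let $\Lambda(\lambda)=\log\mathrm E[v_1^{p+1}(v_2/v_1)^\lambda]$. Then

$$(p-1)D(p)=\{\Lambda(p+1)-\Lambda(p-1)\}-\{\Lambda(2)-\Lambda(0)\}.$$

By Hölder's inequality, $\Lambda$ is strictly convex unless $v_2/v_1$ is constant, in which case it is affine. This gives the claim. The quantity $D(1)$ is unchanged by rescaling, so we may assume $\mathrm Ev_1^2=\mathrm Ev_2^2=1$. Its integrand is then non-negative and vanishes only when $v_1=v_2$. □

Let $\varphi_p(y)=|y|^p\operatorname{sign}(y)$ for $p>0$, and define

$$F_p(y)=\begin{pmatrix}\varphi_p(y_1)y_2\\ y_1\varphi_p(y_2)\end{pmatrix}\quad(p\ne1),\qquad F_1(y)=\begin{pmatrix}y_1y_2\\ y_1y_2\log|y_1/y_2|\end{pmatrix}.$$

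The system $F_p$ is that of the quasi maximum likelihood method with nonlinearity $\varphi_p$, and $F_1$ is its limiting form. We count both as power nonlinearities.

**Proposition 3** *Suppose that $Q$ exists for $F_p$. Its block with columns $(1,2)$ and $(2,1)$ is singular if and only if*

$$\kappa_1(p)+\kappa_2(p)+D(p)=0.$$

**Proof** For $p\ne1$, equation (4) gives the block

$$\begin{pmatrix}\hat\sigma_1(p)\,\mathrm E[v_1^{p-1}v_2^2]&\hat\tau_1(p)\,\mathrm E[v_1^{p+1}]\\ \hat\tau_2(p)\,\mathrm E[v_2^{p+1}]&\hat\sigma_2(p)\,\mathrm E[v_1^2v_2^{p-1}]\end{pmatrix}. \tag{7}$$

The product of the off-diagonal entries, divided by that of the diagonal entries, equals $\exp\{(p-1)(\kappa_1+\kappa_2+D)\}$.

For $p=1$, write $L=\log(v_1/v_2)$. The rows are $(\mathrm Ev_2^2,\ \mathrm Ev_1^2)$ and $(\mathrm E[v_2^2(L+c_1)],\ \mathrm E[v_1^2(L+c_2)])$, where

$$c_1=\hat\sigma_1'(1)-\hat\tau_2'(1),\qquad c_2=\hat\tau_1'(1)-\hat\sigma_2'(1),\qquad c_2-c_1=\kappa_1(1)+\kappa_2(1). \tag{8}$$

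The determinant is $\mathrm Ev_1^2\,\mathrm Ev_2^2\,\{\kappa_1(1)+\kappa_2(1)+D(1)\}$. □

### 4.2 Masking Activity Levels

**Proposition 4** *Let $z_1,z_2$ be symmetric and $b>1$. Suppose either that $0<a<1$, or that $a=-1$ and both densities are unimodal. If*

$$\kappa_1(p)+\kappa_2(p)<0\qquad\text{for all }p\in[a,b], \tag{9}$$

*then there is a positive measure $\nu_0$ on $(0,\infty)^2$ with the following properties.*

*(i) Its support is a non-empty finite union $R$ of rays $\{(r,ru):r>0\}$.*

*(ii) $\int(v_1^{a+1}+v_1^{b+1})\,\mathrm d\nu_0<\infty$.*

*(iii) For every continuous odd $g$ satisfying (6), the functions $S_{12}g$ and $S_{21}g$ are bounded on $R$ by a multiple of $\max(v_1^{a+1},v_1^{b+1})$, and*

$$\int S_{12}g\,\mathrm d\nu_0=\int S_{21}g\,\mathrm d\nu_0=0.$$

**Proof** See Appendix A.

The proof first solves the equations in (iii) with signed measures. It then makes the solution positive by applying a widely spread common gain to both activity levels. For $a>0$, the total mass of $\nu_0$ may be infinite. For $a=-1$, it is finite by (ii).

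## 5. Exact Conditions for Regularity

### 5.1 One System for All Activity Levels

We call a pair $z_i,z_j$ *protected* if they are not both Gaussian and at least one of the following holds:

- $z_i$ or $z_j$ is asymmetric;
- $\kappa_i(p)+\kappa_j(p)\ge0$ for some $p>0$.

**Theorem 5** *The following statements are equivalent.*

*(a) There is a system which is regular at every activity law for which its matrix $Q$ exists.*

*(b) There is a system which is regular at every finitely supported activity law with $\mathrm Ev_i^2=1$ for all $i$.*

*(c) Every pair of normalized signals is protected.*

*If they hold, the system in (a) can be formed from power nonlinearities and monomials, with at most four functions for each pair.*

**Proof** Clearly (a) implies (b).

*(c) implies (a).* We choose functions separately for each pair. By (4), the resulting matrix $Q$ is block diagonal, so it suffices that each block has rank two. Consider the pair $1,2$.

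If $z_1$, say, is asymmetric, let $k\ge3$ be the least odd integer with $\mathrm Ez_1^k\ne0$. Since $\mathrm Ez_1^{k-2}=0$, the function $y_1^{k-1}y_2$ has the row $(0,\ \mathrm Ev_1^k\,\mathrm Ez_1^k)$. This is linearly independent of the row $(\mathrm Ev_2^2,\ \mathrm Ev_1^2)$ of $y_1y_2$.

Otherwise both signals are symmetric, $\kappa_1(p)+\kappa_2(p)\ge0$ for some $p$, and $z_1$, say, is not Gaussian. Choose $p'>0$ with $\hat\sigma_1(p')\ne\hat\tau_1(p')$, and use $F_p$, $y_1y_2$ and $\varphi_{p'}(y_1)y_2$. If $v_2/v_1$ is not constant, the block of $F_p$ has rank two by Lemma 2 and Proposition 3. If $v_2=uv_1$ for a constant $u$, the other two rows are positive multiples of $(u^2,1)$ and $(u^2\hat\sigma_1(p'),\hat\tau_1(p'))$, which are linearly independent.

*(b) implies (c).* Suppose that the pair $1,2$ is not protected, and let $F$ be any system, with exponent $a$ and order $b>1$. Append $y_1y_2$ to it and set $v_3=\cdots=v_n=1$. Let $\Theta(v_1,v_2)=q_{12}-q_{21}$. This is a continuous vector function whose last component is $v_2^2-v_1^2$. It suffices to find a finitely supported law of $(v_1,v_2)$ with

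$$\mathrm E\,\Theta=0,\qquad \mathrm Ev_1^2=1, \tag{10}$$

because then $\mathrm Ev_2^2=1$ and two columns of $Q$ coincide.

If both signals are Gaussian, $\Theta(1,1)=0$ by Lemma 1, since $\sigma_i=\tau_i$. Otherwise both are symmetric and (9) holds. Take $\nu_0$ and $R$ from Proposition 4. The class of functions satisfying (6) is invariant under dilations, so Lemma 1 gives

$$\int\Theta(\lambda v)\,\nu_0(\mathrm dv)=0\qquad\text{for all }\lambda>0. \tag{11}$$

Moreover, $\|\Theta(v)\|\le Cv_1^{1+a}$ for $v\in R$ with $v_1\le1$.

Assume that (10) has no finitely supported solution. Then the origin is not in the convex hull of the vectors $(\Theta(v),v_1^2-1)$, $v\in R$. By proper separation of a point from a convex set (Rockafellar, 1970, Theorem 11.3), there are $\xi$ and $\eta$ such that

$$H(v)=\xi^\top\Theta(v)+\eta(v_1^2-1)$$

is non-negative and not identically zero on $R$. We exclude each sign of $\eta$.

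If $\eta>0$, then $H(v)\to-\eta<0$ as $v\to0$ along $R$.

If $\eta=0$, then $\int H\,\mathrm d\nu_0=0$ by (11). Since $H$ is continuous and non-negative, it vanishes on the support $R$.

If $\eta<0$, normalize to $\eta=-1$. Using $H\ge0$ for $v_1\ge1$ and the bound on $\Theta$ for $v_1\le1$, we get $\xi^\top\Theta(v)\ge v_1^2-C'v_1^{1+a}$ throughout $R$. By (11),

$$0\ge\lambda^2\int v_1^2\,\mathrm d\nu_0-C'\lambda^{1+a}\int v_1^{1+a}\,\mathrm d\nu_0 .$$

Both integrals are finite and positive, and $a<1$, so this fails for large $\lambda$. Hence (10) has a solution. □

The unit variances in (b) are the scale convention of the whitening algorithms, so the singularity is not caused by a wrong scaling of the outputs. By Carathéodory's theorem, $m+3$ values of the activity vector suffice to defeat a system of $m$ equations. On the positive side, if $\kappa_i(p)+\kappa_j(p)>0$, then $F_p$ alone suffices for that pair.

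### 5.2 One Activity Law Against All Systems

The activity law in Theorem 5 depends on the system. One might hope to escape by adapting the nonlinearities to the data. The next theorem determines when no regular system is left to choose.

**Theorem 6** *Let all densities $\rho_i$ be symmetric and unimodal, and let $b>1$. The following statements are equivalent.*

*(a) There is an activity law with $\mathrm E\|v\|^{b+1}<\infty$ at which no system of order $b$ is regular.*

*(b) For some $i\ne j$, either $z_i$ and $z_j$ are both Gaussian, or $\kappa_i(p)+\kappa_j(p)<0$ for all $p\in[-1,b]$.*

**Proof** *(b) implies (a).* Let the pair be $1,2$, and set the other activity levels to one. In the Gaussian case take $v_1=v_2=1$. In the other case apply Proposition 4 with $a=-1$ and normalize the finite measure $\nu_0$. The functions of Lemma 1 also satisfy (6) with $a=-1$. Hence the columns $(1,2)$ and $(2,1)$ of $Q$ coincide for every system of order $b$ for which $Q$ exists.

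*(a) implies (b).* The class of systems of order $b$ is invariant under rescaling of the coordinates, so we may assume $\mathrm Ev_i^2=1$. Consider the functions $y_iy_j$ and $g(y_i)y_j$, where $g$ is odd, smooth and compactly supported. Their rows exist by (4). If these rows spanned $\mathbb R^{n(n-1)}$, finitely many of the functions would form a regular system. Hence the rows have a common null vector $(\chi_{ij})\ne0$, say with $\chi_{12}\ne0$.

The function $y_1y_2$ gives $\chi_{21}=-\chi_{12}$. Therefore $\mathrm E[S_{12}g]=\mathrm E[S_{21}g]=0$ for all the above $g$. The expectations of the two terms in (5) are integrals of $g$ against two positive measures on $(0,\infty)$, and these measures must be equal. Taking Mellin transforms and using Tonelli's theorem, we obtain

$$\hat\sigma_1(p)\,\mathrm E[v_1^{p-1}v_2^2]=\hat\tau_1(p)\,\mathrm E[v_1^{p+1}],\qquad \hat\sigma_2(p)\,\mathrm E[v_1^2v_2^{p-1}]=\hat\tau_2(p)\,\mathrm E[v_2^{p+1}]. \tag{12}$$

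For $p\in[-1,b]$ the right hand sides are finite, so all factors are finite. Multiplying the two equations gives $\kappa_1(p)+\kappa_2(p)=-D(p)$, first for $p\ne1$ and then for $p=1$ by continuity.

If $v_2/v_1$ is not constant, Lemma 2 gives the strict inequality in (b). If it is constant, then $v_1=v_2$. In that case (12) gives $\hat\sigma_i=\hat\tau_i$ for $i=1,2$, and both signals are Gaussian. □

Because of the invariance used in the proof, Theorem 6 holds under any convention for fixing the scales of the outputs.

### 5.3 Stability of the Natural Gradient Learning

For stationary activity levels, consider the averaged learning equation

$$\dot B=\mathrm E\left[I-\varphi_p(y)y^\top\right]B,\qquad y=Bx,\quad p\neq1,$$

with the true matrix scaled so that $\mathrm E|s_i|^{p+1}=1$. We linearize in the relative perturbation $\chi=\delta B\,B^{-1}$, as in Amari et al. (1997). The diagonal entries obey $\dot\chi_{ii}=-(p+1)\chi_{ii}$. Each pair $(\chi_{ij},\chi_{ji})$ is driven by minus the matrix (7), whose off-diagonal entries are now one. That matrix is positive definite exactly when

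$$(1-p)\{\kappa_i(p)+\kappa_j(p)+D(p)\}>0,$$

where $D$ is computed from $v_i,v_j$. We know that $D\ge0$, with equality for constant activity levels. For $p>1$, giving equal probabilities to $(v_i,v_j)=(1,\epsilon)$ and $(\epsilon,1)$ makes $D(p)\to\infty$ as $\epsilon\to0$. This proves the following.

**Corollary 7** *For $0<p<1$, if the true matrix is linearly stable with constant activity levels, then it is linearly stable for every activity law for which $Q$ exists. For $p>1$, it is unstable for some two-point activity law, whatever the normalized signals are.*

The sufficient conditions of Kawanabe and Müller (2005, Theorem 4) restrict every value taken by the activity levels. For the averaged equation with a sublinear power, no such restriction is needed.

## 6. Examples

Table 1 lists some standard distributions, scaled to unit variance. The sum $\kappa_1(p)+\kappa_2(p)$ is the logarithm of the product of two entries, divided by $p-1$.

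| normalized signal | $\hat\tau(p)/\hat\sigma(p)$ |
|---|---|
| Gaussian | $1$ |
| Laplace | $(p+1)/2$ |
| uniform | $3/(p+2)$ |
| triangular | $1+\dfrac{p(1-p)}{(p+2)(p+3)}$ |
| signed fourth root of a uniform variable | $\dfrac{3(p+3)}{2p(p+5)}$ |
| Gaussian times an independent $W>0$, with $W^2=\frac12$ or $\frac32$ equally likely | $1+\frac12\tanh\dfrac{(p-1)\log3}4$ |

Table 1: Moment ratios of some normalized signals

### 6.1 Protected and Unprotected Pairs

**Example 1.** For a Laplace and a uniform signal, the product is $1+(p-1)/(2p+4)$. The pair is protected, and every $F_p$ is regular at every activity law for which its Jacobian exists. Now replace the uniform signal by its signed fourth root, the sub-Gaussian signal in the experiments of Kawanabe and Müller (2005). The product becomes

$$1-\frac{(p-1)(p+9)}{4p(p+5)},$$

so $\kappa_1+\kappa_2<0$ for all $p>0$. Every system is singular at some activity law, although the first source is always super-Gaussian.

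**Example 2.** A triangular signal has $\kappa(p)<0$ for $p>0$, but $\kappa(0)=0$. For two such signals, every system is defeated by some activity law (Theorem 5). Yet every activity law with a finite moment of order greater than two admits a regular system (Theorem 6). The two questions of Section 5 therefore have different answers.

**Example 3.** Let $n=2$, let $z_1$ be uniform, and let $z_2$ be the Gaussian scale mixture in Table 1. The product is

$$\frac{1+\frac12\tanh\{(p-1)(\log3)/4\}}{1+(p-1)/3}.$$

Since $|\tanh x|\le|x|$ and $(\log3)/8<1/3$, we have $\kappa_1+\kappa_2<0$ on $[-1,\infty)$. For every $b>1$, one activity law defeats all systems of order $b$.

Nevertheless, no activity law makes these sources elliptical. By sign symmetry, an elliptical pair would have a diagonal scatter matrix. Then $s_2/s_1$ would be a scaled Cauchy variable, and $\mathrm E|s_2/s_1|^{\mathrm i\theta}$ would have modulus $1/\cosh(\pi\theta/2)$. But this expectation contains the factor $\mathrm E[W^{\mathrm i\theta}]$, which vanishes at $\theta=2\pi/\log3$.

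### 6.2 Functions of Two Observations

Our systems are applied to one observation at a time. Example 3 shows that this restriction cannot be removed from Theorem 6. Take the masking law constructed for it with $b=7$, and let $v(t)$ be i.i.d. in time. For $1<\lambda<3$, put $p_1=4-\lambda$, $p_2=\lambda$ and

$$\psi(y,y')=\prod_{i=1}^2|y_iy_i'|^{p_i}\{\operatorname{sign}(y_i)-\operatorname{sign}(y_i')\}.$$

Exchanging $z_1(t)$ and $z_1(t+1)$ changes the sign of $\psi(s(t),s(t+1))$. Thus $\psi$ has mean zero throughout the variance-dependent model whenever it is integrable. At our activity law it has finite variance.

Since $\mathrm Ev_1^2=\mathrm Ev_2^2$, the only direction missed by $y_1y_2$ is $y=(s_1+\epsilon s_2,\ s_2-\epsilon s_1)$. As $y$ and $-y$ have the same distribution,

$$\mathrm E\,\psi(y(t),y(t+1))=2\,\mathrm E[|y_1|^{p_1}|y_2|^{p_2}]\;\mathrm E[\varphi_{p_1}(y_1)\varphi_{p_2}(y_2)].$$

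Write $N(\lambda)=\mathrm E[v_1^4(v_2/v_1)^\lambda]$. The last factor above vanishes at $\epsilon=0$, and its derivative there is

$$\hat\sigma_1(p_1)\hat\tau_2(p_2)N(\lambda+1)-\hat\tau_1(p_1)\hat\sigma_2(p_2)N(\lambda-1).$$

This is zero exactly when

$$(6-\lambda)\,\mathrm E[W^{\lambda+1}]\,N(\lambda+1)=3\,\mathrm E[W^{\lambda-1}]\,N(\lambda-1).$$

Both sides are entire functions of $\lambda$, because $v_2/v_1$ takes finitely many values. They differ at $\lambda=6$, and hence at some $\lambda\in(1,3)$. For that value, $\psi$ and $y_1y_2$ together have a non-singular Jacobian. The data thus contain first-order information which no single-observation system of order 7 detects.

## 7. Conclusions

We have characterized the normalized signals for which estimating functions can be kept regular under arbitrary variance dependencies. A pair that is not Gaussian is protected by asymmetry, or by being jointly at least as super-Gaussian as a Gaussian pair at some order. There is no other protection, and general nonlinearities cannot enlarge the class reached by powers. This determines when, within the framework of single-observation estimating functions, separation can rest on the normalized signals alone.

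The results concern the Jacobian at the true solution. They make no claim about global identifiability or about convergence from a distant starting point. Two questions remain open: the analogue of Theorem 6 without unimodality, and the exact conditions for estimating functions of several observations.

## Appendix A. Proof of Proposition 4

### A.1 Reduction to Convolution Equations

Let $\mathcal M$ be the space of signed Radon measures on $(0,\infty)$ with

$$\|\mu\|=\int\max(y^a,y^b)\,|\mu|(\mathrm dy)<\infty.$$

It is a commutative Banach algebra under multiplicative convolution $*$, with unit $\delta_1$. The Mellin transform turns convolutions into products and determines the measure. It is continuous on $[a,b]$ and bounded there by $\|\mu\|$.

The measures $\sigma_i,\tau_i$ belong to $\mathcal M$ for $i=1,2$. For $a>0$ this follows from (A1). For $a=-1$ we use in addition that $\sigma_i\ge0$ and that (9) forces $\hat\sigma_i(-1)<\infty$. In both cases $\hat\sigma_i$ and $\hat\tau_i$ are positive on $[a,b]$.

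For $u>0$ define

$$\alpha_u=u^2\sigma_1-\tau_1,\qquad\beta_u=\delta_u*(u^{-1}\sigma_2-u\tau_2).$$

Their transforms are $\hat\alpha_u=u^2\hat\sigma_1-\hat\tau_1$ and $\hat\beta_u=u^{p-1}(\hat\sigma_2-u^2\hat\tau_2)$. By (5),

$$S_{12}g(r,ru)=r\int g(ry)\,\alpha_u(\mathrm dy),\qquad S_{21}g(r,ru)=r\int g(ry)\,\beta_u(\mathrm dy). \tag{13}$$

It suffices to find $u_1,\ldots,u_K$ and positive measures $\mu_k\in\mathcal M$ of full support such that

$$\sum_k\mu_k*\alpha_{u_k}=\sum_k\mu_k*\beta_{u_k}=0. \tag{14}$$

Indeed, let $\nu_0$ be the sum of the images of $r^{-1}\mu_k(\mathrm dr)$ under $r\mapsto(r,ru_k)$. Properties (i) and (ii) are immediate. The bounds in (iii) follow from (6) and (13). The equations in (iii) follow from (13), (14) and Fubini's theorem.

### A.2 A Signed Solution

**Lemma 8** *There are $u_1,\ldots,u_K>0$ and signed measures $\pi_k\in\mathcal M$ which solve (14) and satisfy $\hat\pi_k>0$ on $[a,b]$.*

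**Proof** The two equations are dependent at $p=1$, because $\mu=\alpha_u+\beta_u$ has $\hat\mu(1)=0$. To remove this degeneracy, define

$$\omega_u(\mathrm dy)=\left\{\int_{(y,\infty)}r\,\mu(\mathrm dr)\right\}\frac{\mathrm dy}{y^2}=-\left\{\int_{(0,y]}r\,\mu(\mathrm dr)\right\}\frac{\mathrm dy}{y^2}.$$

Apply Fubini's theorem to the first form for $p>1$ and to the second for $p<1$. This shows that $\omega_u\in\mathcal M$ and

$$(p-1)\,\hat\omega_u(p)=\hat\alpha_u(p)+\hat\beta_u(p). \tag{15}$$

Differentiating at $p=1$ gives, with the constants in (8),

$$\hat\omega_u(1)=(1-u^2)\log u+c_1u^2-c_2.$$

Fix $p\in[a,b]$. We claim that for every $\xi\in\mathbb R^2\setminus\{0\}$ there is $u>0$ with

$$\xi_1\hat\alpha_u(p)+\xi_2\hat\omega_u(p)>0. \tag{16}$$

If $\xi_2=0$, this holds because $\hat\alpha_u(p)$ takes both signs as $u$ varies.

If $\xi_2>0$, take $u^2=\hat\tau_1(p)/\hat\sigma_1(p)$. Then $\hat\alpha_u(p)=0$, and (9) gives

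$$\hat\omega_u(p)=u^{p-1}\hat\sigma_2(p)\,\frac{1-\exp\{(p-1)(\kappa_1(p)+\kappa_2(p))\}}{p-1}>0.$$

At $p=1$ this expression is read as $-\kappa_1(1)-\kappa_2(1)$.

If $\xi_2<0$, note that $\hat\alpha_u(p)/(1+u^2)$ is bounded. On the other hand, $\hat\omega_u(p)/(1+u^2)$ tends to $-\infty$, as $u\to\infty$ when $p\ge1$ and as $u\to0$ when $p<1$. This proves the claim.

The inequality (16) is an open condition on $(p,\xi)$. By compactness of $[a,b]$ and of the unit circle, finitely many values $u_1,\ldots,u_K$ serve for all $(p,\xi)$. Let $U(p)$ be the $2\times K$ matrix with columns $U_k(p)=(\hat\alpha_{u_k}(p),\hat\omega_{u_k}(p))^\top$. It has rank two, and the function

$$\xi\mapsto\sum_k\exp\{\xi^\top U_k(p)\}$$

is coercive with positive definite Hessian. Its minimizer $\xi(p)$ is unique and, by the implicit function theorem, continuous in $p$. The weights $w_k(p)=\exp\{\xi(p)^\top U_k(p)\}$ are therefore continuous and positive, and they satisfy $U(p)w(p)=0$.

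By the Weierstrass theorem, there is a vector $\tilde w(p)$ of polynomials in $2^p$ such that

$$\sup_p\|\tilde w(p)-w(p)\|<\min_{k,p}w_k(p).$$

Its entries are Mellin transforms of finitely supported measures. Put $G=UU^\top$ and

$$\hat\pi=\det(G)\,\tilde w-U^\top\operatorname{adj}(G)\,U\tilde w,$$

where $\operatorname{adj}$ denotes the adjugate matrix. Each entry $\hat\pi_k$ is a polynomial in transforms of elements of $\mathcal M$, and so it is the transform of some $\pi_k\in\mathcal M$.

The vector $\hat\pi/\det G$ is the orthogonal projection of $\tilde w$ onto the kernel of $U$. This kernel contains $w$, so the projection is at least as close to $w$ as $\tilde w$ is. Since $\det G>0$, every $\hat\pi_k$ is positive. Finally, $U\hat\pi=0$ and (15) imply (14). □

### A.3 Positivity by a Common Gain

It is known that a signed function can often be made non-negative by convolution with a non-negative one (Diamond and Essén, 1978; Ruzsa and Székely, 1983). We borrow this idea and prove the weighted, simultaneous version that we need.

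**Lemma 9** *If $\pi_1,\ldots,\pi_K\in\mathcal M$ have positive transforms on $[a,b]$, then there is $\gamma\in\mathcal M$ such that every $\gamma*\pi_k$ is a positive measure of full support.*

**Proof** Choose $c>0$ with $\hat\pi_k\ge4c$ on $[a,b]$ for all $k$. Write $\pi_k=\pi_k^0+\pi_k^1$, where $\pi_k^0$ has compact support in $(0,\infty)$ and $\Pi=\sum_k|\pi_k^1|$ satisfies $\|\Pi\|<c$. Then $\hat\pi_k^0>3c$ on $[a,b]$. These transforms are continuous on the whole real line, so they exceed $2c$ on an interval $[a',b']$ with $a'<a$ and $b'>b$.

For $\epsilon>0$, let

$$\ell(x)=\left(e^{\epsilon a'x}+e^{\epsilon b'x}\right)^{-1/\epsilon},\qquad\gamma_0(\mathrm dy)=\ell(\log y)\,\frac{\mathrm dy}y.$$

Since $\ell(x)\le\min(e^{-a'x},e^{-b'x})$, we have $\gamma_0\in\mathcal M$. The function $\theta=-\ell'/\ell$ takes values in $[a',b']$ and satisfies $0\le\theta'\le\epsilon(b'-a')^2$. Consequently,

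$$\frac{\ell(x-\log y)}{\ell(x)}=\exp\int_{x-\log y}^x\theta(r)\,\mathrm dr=y^{\theta(x)}\{1+O(\epsilon)\},$$

uniformly for $x\in\mathbb R$ and $y$ in the supports of the $\pi_k^0$. The density of $\gamma_0*\pi_k^0$ with respect to $\gamma_0$, at the point $e^x$, is therefore $\hat\pi_k^0(\theta(x))+O(\epsilon)$. Fix $\epsilon$ so small that

$$\gamma_0*\pi_k^0\ge c\,\gamma_0\qquad\text{for all }k.$$

Now put $\gamma=\gamma_0*\sum_{j\ge0}(\Pi/c)^{*j}$. The series converges in $\mathcal M$ and has positive terms. Hence $\gamma*\pi_k^0\ge c\gamma$ and $\gamma*\pi_k^1\ge-\gamma*\Pi$. It follows that

$$\gamma*\pi_k\ge c\gamma-\gamma*\Pi=c\gamma_0,$$

and $\gamma_0$ has full support. □

Take the $\pi_k$ from Lemma 8 and $\gamma$ from Lemma 9. The measures $\mu_k=\gamma*\pi_k$ are positive, have full support and solve (14). This completes the proof of Proposition 4. □
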